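# How to Reuse Data with a Model: A Cube-Root Law for Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples are needed to answer $k$ adaptively chosen statistical queries with error $\alpha$ when the population belongs to a known model of $2^D$ distributions. Learning the population takes order $D$ samples, and private multiplicative weights takes order $\sqrt D$. The right order is $D^{1/3}$. Our mechanism spends part of the sample on a crude density estimate and uses it to warm start a private online learner. First, we show that about $n_{\rm na}+D^{1/3}n_{\rm na}^{2/3}$ samples suffice, where $n_{\rm na}=\ln k/\alpha^2$ is the cost of non-adaptive queries. Second, we prove a matching lower bound. Third, we extend the upper bound to misspecified models, and show that a wrong model can make the mechanism stop but does not invalidate its answers. Fourth, we show that the cube root is the exact exponent for Markov chains and for Bayesian networks with an unknown sparse graph.

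## 1 Introduction

Data sets are reused. A practitioner evaluates one predictor, looks at the result, and designs the next. Later questions then depend on the sample, and classical generalization bounds no longer apply. *Adaptive data analysis* (Dwork et al., 2015a; Hardt and Ullman, 2014) asks how to keep the answers valid.

In the standard formulation, a mechanism holds $n$ samples from a population $P$ on a domain $\mathcal X$. It must estimate the means of $k$ adaptively chosen bounded functions to within $\alpha$. For functions fixed in advance, the number of samples needed is of order

$$n_{\rm na}:=\frac{\ln k}{\alpha^2}.$$

Under adaptivity, differential privacy (DP) gives a bound of roughly $\min\{\sqrt k/\alpha^2,\ \sqrt{\ln|\mathcal X|}\ln k/\alpha^3\}$ (Bassily et al., 2016). Both square roots are necessary (Steinke and Ullman, 2015). Lyu and Talwar (2025) and Gribelyuk et al. (2026) study the dependence on $\alpha$.

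These results assume nothing about $P$. A statistician usually has a model, and we ask how much that model is worth.

**Finite Models.** Suppose that $P$ lies in a known set $\mathcal H$ of at most $2^D$ distributions. For example, $\mathcal H$ could be a generative model with $D$ bits of parameters. There are two standard ways to use this knowledge.

- Learn $P$ in total variation, using $O(D/\alpha^2)$ samples (Devroye and Lugosi, 2001).
- Run private multiplicative weights (Hardt and Rothblum, 2010) from the uniform mixture of $\mathcal H$. The usual analysis then has $D$ in place of $\ln|\mathcal X|$, and gives about $\sqrt D\ln k/\alpha^3$.

Sharper model-free tools cannot remove this square root. A method that uses only the bound $\mathrm{KL}(P\|q)\le D$ for a fixed $q$ applies to every distribution on $2^D$ points. It therefore needs nearly $\sqrt D\,n_{\rm na}$ samples for large $k$ (Lyu and Talwar, 2025).

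On the other hand, the hard populations of Steinke and Ullman consist of $O(n)$ strings of $O(n^2)$ bits. They give only $n\gtrsim D^{1/3}$. We know of no work that narrows this gap.

> **Question 1.** What is the sample complexity of adaptive data analysis over a known model of $2^D$ distributions? Can it be polynomially smaller than $\sqrt D$ for every model?

**Contribution 1.** For every such model we give a mechanism that uses

$$\widetilde O\big(n_{\rm na}+D^{1/3}n_{\rm na}^{2/3}\big)$$

samples. Equivalently, its error is about $\sqrt{\ln k/n}\,(1+D/n)^{1/4}$. In particular, adaptivity is almost free once $n\ge D$. At that sample size, $P$ can in general be learned only to constant accuracy.

**Contribution 2.** We prove a matching lower bound, which settles Question 1. Up to a factor $\ln k\cdot\mathrm{polylog}(1/\alpha)$, the worst-case sample complexity is

$$\frac1{\alpha^2}+\min\left\{\frac{\sqrt k}{\alpha},\ \frac{D^{1/3}}{\alpha^{4/3}}\right\}.$$

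When $n_{\rm na}\le D\le k^{1/8}$, the power of $\ln k$ in Contribution 1 is also optimal. The $\sqrt k/\alpha$ branch does not involve the model, and we claim no novelty for it.

**Misspecified Models.** Models are rarely exact, so a useful guarantee should not depend on their being so.

**Contribution 3.** Our bound survives contamination of order $\alpha$ in total variation. A further KL error $\kappa$ costs $\widetilde O(\sqrt\kappa\,n_{\rm na})$ extra samples and no accuracy. For an arbitrary $P$ the mechanism may stop early, but with high probability every answer it gives is correct.

**Markov Chains and Bayesian Networks.** For these models on $m$ discrete variables, the bound based on domain size scales as $\sqrt m$.

**Contribution 4.** We show that the true order is $m^{1/3}$. The lower bound holds for four-state Markov chains. The upper bound holds even when the graph is unknown.

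| Model | Standard methods | This paper | Lower bound |
|---|---|---|---|
| $2^D$ distributions | $\min\{D/\alpha^2,\sqrt D\,n_{\rm na}/\alpha\}$ | $n_{\rm na}+D^{1/3}n_{\rm na}^{2/3}$ | $D^{1/3}n_{\rm na}^{2/3}$ |
| Markov chains | $\min\{m/\alpha^2,\sqrt m\,n_{\rm na}/\alpha\}$ | $n_{\rm na}+m^{1/3}n_{\rm na}^{2/3}$ | $m^{1/3}n_{\rm na}^{2/3}$ |
| Sparse networks, unknown graph | $\min\{m\ln m/\alpha^2,\sqrt m\,n_{\rm na}/\alpha\}$ | $n_{\rm na}+(m\ln m)^{1/3}n_{\rm na}^{2/3}$ | $m^{1/3}n_{\rm na}^{2/3}$ |

*Table 1: Sample sizes, omitting powers of $\ln(1/\alpha)$. The last column assumes that $D$ or $m$ lies between $n_{\rm na}$ and $k^{1/8}$.*

### 1.1 Our Approach

Our starting point is the warm-start principle that Lowy, Ullman and Wright (2024), following Nesterov (2012), used to find stationary points privately. The cost of a private iterative method grows with its initial gap. A global method may be too inaccurate to solve the problem and still shrink that gap substantially.

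Here the iterative method is private multiplicative weights, and the gap is $\mathrm{KL}(P\|q)$ for the starting distribution $q$. From a gap $\psi$, the method needs about $\sqrt\psi\,n_{\rm na}$ samples. The global method is exponential weighting over $\mathcal H$, which reaches $\psi\approx D/n$ from $n$ samples. When $n\ll D$, this estimate may be almost disjoint from $P$, so it cannot answer queries by itself. But solving $n=\sqrt{D/n}\,n_{\rm na}$ gives the cube root.

The optimal power of $\alpha$ takes more work. We can afford only a constant privacy parameter, so the sample can be overfitted by a constant amount. We show that the number of updates is still controlled by the *population* gap. We then remove the bias by reweighting each query against increasingly private blocks of data.

### 1.2 Roadmap

Section 2 fixes notation. Section 3 gives the framework, and Section 4 applies it to finite and misspecified models. Section 5 gives the lower bound. Section 6 treats Markov chains and Bayesian networks. Longer proofs are in the appendices.

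## 2 Preliminaries

**Assumptions and Notation.** The domain $\mathcal X$ is countable, and no bound depends on its size. We write $P(f)$ for the mean of $f$ under $P$, and $S(f)$ for its average over a sample $S$. Let $z_+=\max\{z,0\}$, $z_-=(-z)_+$ and $\ln_+z=(\ln z)_+$.

Throughout, $k\ge2$ and $\alpha,\beta\in(0,1/2]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ln(1/(\alpha\beta))$ only.

**Definition 2.1 (Accuracy).** A mechanism receives $n$ i.i.d. samples from $P$. An analyst, who may know $P$, adaptively chooses queries $\phi_1,\dots,\phi_k:\mathcal X\to[0,1]$. The mechanism sees each query in full and returns a number or $\bot$. It is *$(\alpha,\beta)$-accurate for $P$* if, against every analyst, with probability at least $1-\beta$ each reply is a number within $\alpha$ of $P(\phi_t)$.

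Let $n(\mathcal H,k,\alpha)$ be the least $n$ for which one mechanism is $(\alpha,1/20)$-accurate for every $P\in\mathcal H$. For an integer $D\ge1$, let $n^*(D,k,\alpha)$ be its maximum over all domains and all models with $|\mathcal H|\le2^D$.

We measure the initial gap by a version of KL divergence that may discard a little mass.

**Definition 2.2 (Gap).** For $\nu\ge0$,

$$\Delta_\nu(P\|q):=\inf\Big\{\sum_xp_0(x)\ln_+\frac{p_0(x)}{q(x)}\ :\ 0\le p_0\le P,\ \ \sum_xp_0(x)\ge1-\nu\Big\}.$$

Since $P\ln(q/P)\le q-P$ pointwise, we have

$$\Delta_\nu(P\|q)\le\sum_xP(x)\ln_+\frac{P(x)}{q(x)}\le\mathrm{KL}(P\|q)+1.\tag{1}$$

**Differential Privacy.** An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$ for every event $E$ and all $S,S'$ that differ in one point. For an interactive algorithm, this must hold for the transcript against every analyst. A statistic has *sensitivity* $1/b$ if changing one point moves it by at most $1/b$.

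We use two standard tools. Appendix B derives them in the forms below.

**Lemma 2.3 (Sparse vector).** Let $\varepsilon\le1$, $\delta\le1/e$ and $\tau,\zeta>0$. There is an $(\varepsilon,\delta)$-DP algorithm, $\mathsf{Sparse}$, that receives up to $K$ adaptively chosen statistics $f$ of sensitivity $1/b$. It replies to each with "pass" or a number $a$, and it stops after $T$ numbers. Suppose that

$$b\ge\frac{64\sqrt{T\ln(1/\delta)}\,\ln(3K/\zeta)}{\varepsilon\tau}.$$

Then, on an event of probability at least $1-\zeta$ determined by its noise:

- every pass has $|f|\le2\tau$;
- every number has $|a-f|\le\tau$ and $\operatorname{sgn}(a)f\ge\tau$.

**Lemma 2.4 (Multiplicative generalization).** Let $\varepsilon\le1/4$, $\zeta\le1/2$ and $S\sim P^b$. Suppose a $(3\varepsilon/2,\delta)$-DP algorithm maps $S$ to a list of $K$ functions $\mathcal X\to[0,1]$. With probability at least $1-\zeta$, every listed $f$ satisfies

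$$S(f)\le e^{2\varepsilon}P(f)+\gamma\quad\text{and}\quad P(f)\le e^{2\varepsilon}S(f)+\gamma,\qquad\text{where }\gamma=\frac{16\delta}{\zeta}+\frac{16\ln(5K/\zeta)}{\varepsilon b}.$$

## 3 A Warm-Start Framework for Adaptive Queries

We first describe the second stage. It takes a starting distribution $q$ and a budget $\psi\in[1,\infty]$ for the gap. Set

$$L=\lceil\log_2(1/\alpha)\rceil,\qquad\varepsilon_\ell=\frac{2^{-\ell}}{20},\qquad\tau_0=\frac\alpha{16},\qquad T_0=\min\{k+1,\lceil4\psi/\tau_0^2\rceil\}.$$

For $1\le\ell\le L$, set

$$\tau_\ell=\tau:=\frac{\alpha}{16L},\qquad r_\ell=10\varepsilon_\ell,\qquad T_\ell=\lceil4r_\ell^2/\tau^2\rceil.$$

The block sizes and $\delta$ are given in Appendix C.

> **Algorithm 1: Reweighted private multiplicative weights**
>
> Split the data into blocks $S_0,\dots,S_L$. For $0\le\ell\le L$, start an independent copy $\mathsf{Sparse}_\ell$ with parameters $(\varepsilon_\ell,\delta,\tau_\ell,T_\ell)$. Initialize functions $w_1,\dots,w_L$ on $\mathcal X$ to zero. On each query $\phi$:
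>
> 1. Set $g\leftarrow\phi/2$.
> 2. For $\ell=L,\dots,1$:
>    - Submit $S_\ell(g)-S_{\ell-1}\big((1+w_\ell)g\big)$ to $\mathsf{Sparse}_\ell$.
>    - While the reply is a number $a$, add $\operatorname{sgn}(a)\,r_\ell\,g/\sqrt{T_\ell}$ to $w_\ell$, clip $w_\ell$ pointwise to $[-r_\ell,r_\ell]$, and submit the updated statistic.
>    - After a pass, set $g\leftarrow(1+w_\ell)g$.
> 3. Submit $S_0(g)-q(g)$ to $\mathsf{Sparse}_0$.
>    - On a pass, answer $2q(g)$.
>    - On a number $a$, answer $2(q(g)+a)$. Then multiply $q$ pointwise by $e^{4\tau_0\operatorname{sgn}(a)g}$ and normalize.
>
> As soon as some $\mathsf{Sparse}_\ell$ returns its $T_\ell$-th number, stop and answer $\bot$ from then on.

**Proposition 3.1.** Algorithm 1 uses

$$\widetilde O\Big(n_{\rm na}+\min\Big\{\sqrt\psi\,n_{\rm na},\ \frac{\sqrt k\ln k}{\alpha}\Big\}\Big)$$

samples. For every $P$, $q$ and analyst, the following hold with probability at least $1-\beta$.

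1. Every numerical answer is within $\alpha$ of the population value.
2. If $\Delta_{\alpha/128}(P\|q)\le\psi$, then no answer is $\bot$.

The proof is in Appendix C. The cost depends on the population only through the initial gap, so we spend some samples on reducing that gap.

> **Algorithm 2: Warm-start meta-mechanism**
>
> 1. Run a density estimator $\mathcal A$ on $n_w$ samples to obtain $q$.
> 2. Answer the queries with Algorithm 1 on fresh samples, starting from $q$ with budget $\psi$.

**Theorem 3.2 (Meta-Mechanism).** Let $\psi\ge1$, and suppose that $\Delta_{\alpha/128}(P\|q)\le\psi$ with probability at least $1-\beta/2$. Then Algorithm 2 is $(\alpha,\beta)$-accurate for $P$ with $n_w+\widetilde O(\sqrt\psi\,n_{\rm na})$ samples. Without any assumption on $P$, all its numerical answers are within $\alpha$ with probability at least $1-\beta$.

*Proof.* Condition on $q$, which is independent of the fresh samples. Apply Proposition 3.1 with failure probability $\beta/2$, and take a union bound. ∎

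The estimator $\mathcal A$ need not be private. The theorem holds even if the analyst is shown the first $n_w$ samples.

## 4 Improved Rates for Finite and Misspecified Models

For $\mathcal A$ we average the predictions of the Soft-Bayes rule (Orseau, Lattimore and Legg, 2017). Let $\pi$ be a positive prior on a countable model $\mathcal H$, and put $\pi_1=\pi$. Given samples $x_1,\dots,x_{n_w}$, define

$$q_t=\sum_h\pi_t(h)\,h,\qquad\pi_{t+1}(h)=\frac{\pi_t(h)}2\Big(1+\frac{h(x_t)}{q_t(x_t)}\Big),\qquad\bar q=\frac1{n_w}\sum_{t=1}^{n_w}q_t.$$

We read $0/0$ as $1$. Each $\pi_t$ is then a positive probability vector.

**Lemma 4.1 (Warm start).** Suppose that $\mathrm{TV}(P,P')\le\nu$ and $\mathrm{KL}(P'\|h)\le\kappa<\infty$ for some distribution $P'$ and some $h\in\mathcal H$. With probability at least $1-\zeta$,

$$\Delta_\nu(P\|\bar q)\le\kappa+1+2\ln(e/\zeta)\Big(1+\frac{\ln(1/\pi(h))}{n_w}\Big).$$

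*Proof.* Let $\lambda(q,x)=\ln(1+h(x)/q(x))$ if $h(x)>0$, and let $\lambda(q,x)=0$ otherwise. Put $Y_t=\lambda(q_t,x_t)\ge0$.

The update gives $\pi_{t+1}(h)\ge\pi_t(h)e^{Y_t}/2$. Weights are at most one, so for every data sequence

$$\sum_tY_t\le B:=\ln(1/\pi(h))+n_w\ln2.$$

In particular, $Y_t\in[0,B]$. Let $A_t=\sum_xP(x)\lambda(q_t,x)$ be the mean of $Y_t$ given the past. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-Y_t/B}$ is at most $e^{-A_t/(2B)}$. Hence

$$\mathbb E\exp\Big(\frac{\sum_tA_t}{2B}-\frac{\sum_tY_t}B\Big)\le1,\qquad\text{and so}\qquad\mathbb E\exp\Big(\frac{\sum_tA_t}{2B}\Big)\le e.$$

By Markov's inequality, $\sum_tA_t\le2B\ln(e/\zeta)$ with probability at least $1-\zeta$. The function $\lambda$ is convex in $q$, so on this event

$$\sum_xP(x)\lambda(\bar q,x)\le2B\ln(e/\zeta)/n_w.$$

Now take $p_0=\min\{P,P'\}$, which has mass at least $1-\nu$. On its support $h>0$, and

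$$p_0\ln_+(p_0/\bar q)\le P'\ln_+(P'/h)+P\,\lambda(\bar q,\cdot).$$

Sum over the support, and bound the first term using (1). ∎

**Corollary 4.2 (Finite and Misspecified Models).** Let $|\mathcal H|\le2^D$ and $\kappa\ge0$. There is a mechanism that uses

$$\widetilde O\Big(\sqrt{1+\kappa}\;n_{\rm na}+D^{1/3}n_{\rm na}^{2/3}\Big)$$

samples and has the following guarantee. It is $(\alpha,\beta)$-accurate for every $P$ within total variation $\alpha/128$ of some $P'$ with $\min_{h\in\mathcal H}\mathrm{KL}(P'\|h)\le\kappa$.

*Proof.* Take the uniform prior and $n_w=\lceil D^{1/3}n_{\rm na}^{2/3}\rceil$. By Lemma 4.1, Theorem 3.2 applies with

$$\psi=\kappa+1+2\ln(2e/\beta)(1+D/n_w).$$

Finally, $\sqrt{D/n_w}\;n_{\rm na}\le D^{1/3}n_{\rm na}^{2/3}$. ∎

Taking $\kappa=0$ and $P'=P$ gives Contribution 1.

## 5 Optimality of the Cube-Root Rate

A *Markov chain of length $m$* is a distribution on strings of $m$ symbols in which the past and future are independent given the present. The transition probabilities may depend on the position.

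**Theorem 5.1 (Lower Bound).** Let $\alpha\le10^{-3}$ and $m\ge1$. Each bound below holds for some model $\mathcal H$ of at most $2^m$ four-state Markov chains of length $m$.

(a) For every $k\ge2$, $\ n(\mathcal H,k,\alpha)\gtrsim\alpha^{-2}+\min\{\sqrt k/\alpha,\ m^{1/3}\alpha^{-4/3}\}$.

(b) If $n_{\rm na}\le m\le k^{1/8}$, then $n(\mathcal H,k,\alpha)\gtrsim m^{1/3}n_{\rm na}^{2/3}$.

The analyst runs $G$ fingerprinting attacks in parallel and recovers their answers from signed sums. Call $\Sigma\subseteq\{\pm1\}^G$ *$R$-norming* if

$$\|v\|_1\le R\max_{s\in\Sigma}|\langle s,v\rangle|\qquad\text{for all }v\in\mathbb R^G.$$

**Proposition 5.2.** Let $\Sigma\subseteq\{\pm1\}^G$ be $R$-norming, and let $d\ge1$ be an integer. Suppose that

$$400\alpha R\le1,\qquad d|\Sigma|\le k,\qquad4\cdot10^4\,Gd^{3/2}\le m.$$

Then some model of at most $2^m$ four-state Markov chains of length $m$ has $n(\mathcal H,k,\alpha)>G\sqrt d/1000$.

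The proof is in Appendix D.

*Proof of Theorem 5.1.* (a) Consider two chains supported on the same two constant strings, with probabilities $\frac12\pm2\alpha$ for the first string. An accurate mechanism distinguishes them, which takes $\Omega(\alpha^{-2})$ samples.

For the other term, let $G$ be the largest power of two that is at most $(400\alpha)^{-2}$. Let $\Sigma$ be the rows of a $G\times G$ Hadamard matrix. Then $\max_s|\langle s,v\rangle|\ge\|v\|_2$, so $\Sigma$ is $\sqrt G$-norming. Put

$$d=\Big\lfloor\min\Big\{\frac kG,\ \Big(\frac m{4\cdot10^4\,G}\Big)^{2/3}\Big\}\Big\rfloor.$$

If $d\ge1$, Proposition 5.2 gives $n\gtrsim\min\{\sqrt{Gk},\,G^{2/3}m^{1/3}\}$, where $G\asymp\alpha^{-2}$. Take the harder of the two models. If $d=0$, then $k$ or $m$ is $O(\alpha^{-2})$, and the first model suffices.

(b) Let $J$ be the largest power of two with $3J\le(400\alpha)^{-2}$. Then $J\ge2$. Let $\rho=\lfloor\frac12\log_2k\rfloor$ and $G=J\rho$, so that $G\asymp n_{\rm na}$.

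Polynomials of degree at most three over $\mathbb F_J$ give a random $u\in\{\pm1\}^J$ with 4-wise independent uniform coordinates and at most $J^4$ values. For $v\in\mathbb R^J$, we have $\mathbb E\langle u,v\rangle^2=\|v\|_2^2$ and $\mathbb E\langle u,v\rangle^4\le3\|v\|_2^4$. Hölder's inequality gives

$$\mathbb E|\langle u,v\rangle|\ge\|v\|_2/\sqrt3\ge\|v\|_1/\sqrt{3J}.$$

Let $\Sigma$ consist of all vectors $(\sigma_1u,\dots,\sigma_\rho u)$ with $\sigma\in\{\pm1\}^\rho$. For $v=(v_1,\dots,v_\rho)\in\mathbb R^G$,

$$\max_s\langle s,v\rangle=\max_u\sum_j|\langle u,v_j\rangle|\ge\|v\|_1/\sqrt{3J}.$$

So $\Sigma$ is $\sqrt{3J}$-norming.

Take $d=\lfloor(m/(4\cdot10^4G))^{2/3}\rfloor$. Since $4\cdot10^4G\le n_{\rm na}\le m$, we have $1\le d\le m/J$. Therefore $d|\Sigma|\le mJ^3\sqrt k\le m^4\sqrt k\le k$. Proposition 5.2 now gives $n\gtrsim G^{2/3}m^{1/3}$. ∎

**Corollary 5.3 (Answer to Question 1).** Let $\alpha\le10^{-3}$ and $F=\alpha^{-2}+\min\{\sqrt k/\alpha,\ D^{1/3}\alpha^{-4/3}\}$. Then

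$$F\lesssim n^*(D,k,\alpha)\le\widetilde O(F\ln k).$$

If moreover $n_{\rm na}\le D\le k^{1/8}$, then

$$n^*(D,k,\alpha)=\widetilde\Theta\Big(\frac{D^{1/3}(\ln k)^{2/3}}{\alpha^{4/3}}\Big).$$

*Proof.* The lower bounds are Theorem 5.1 with $m=D$. For the upper bounds, use the better of Corollary 4.2 with $\kappa=0$ and Proposition 3.1 with $\psi=\infty$. ∎

**Remark 5.4.** The contamination level in Corollary 4.2 has the right order. Suppose a mechanism is $\alpha$-accurate for all distributions within total variation $1000\alpha\le1$ of one point mass, on an infinite domain. By diluting its sample, it can answer queries about an arbitrary distribution with error $10^{-3}$. It then needs $\Omega(\sqrt k)$ samples by Theorem 5.1(a).

## 6 Optimal Rates for Markov Chains and Bayesian Networks

Fix an alphabet size $s\ge4$ and an in-degree bound $c\ge1$. Constants in this section may depend on both. For $m\ge2$, let $\mathcal M_m$ be the set of all $s$-state Markov chains of length $m$. Let $\mathcal B_m\supseteq\mathcal M_m$ be the set of all Bayesian networks on $m$ such variables, over any acyclic graph of in-degree at most $c$.

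**Corollary 6.1 (Chains and Networks).** We have

$$n(\mathcal M_m,k,\alpha)=\widetilde O\big(n_{\rm na}+m^{1/3}n_{\rm na}^{2/3}\big),\qquad n(\mathcal B_m,k,\alpha)=\widetilde O\big(n_{\rm na}+(m\ln m)^{1/3}n_{\rm na}^{2/3}\big).$$

Both classes obey the lower bounds of Theorem 5.1. In particular, for fixed $\alpha\le10^{-3}$ and $n_{\rm na}\le m\le k^{1/8}$,

$$n(\mathcal M_m,k,\alpha)=\Theta\big(m^{1/3}(\ln k)^{2/3}\big).$$

*Proof.* The lower bounds follow by inclusion.

For chains, warm start with the add-one estimate of the initial distribution and of each transition row. We use the fact that $\mathbb E[1/(Y+1)]\le1/((N+1)p)$ for $Y\sim\mathrm{Bin}(N,p)$. Together with Jensen's inequality, it shows that a row observed $N$ times has expected KL error at most

$$\ln\frac{N+s}{N+1}\le\frac s{N+1}.$$

By the chain rule and the same fact, a row reached with probability $p>0$ contributes at most $p\cdot s/((n_w+1)p)$ to $\mathbb E\,\mathrm{KL}(P\|q)$. Summing over rows gives $\mathbb E\,\mathrm{KL}(P\|q)\le ms^2/n_w$. By Markov's inequality and (1), Theorem 3.2 applies with $\beta=1/20$ and $\psi=1+40ms^2/n_w$. Take $n_w=\lceil m^{1/3}n_{\rm na}^{2/3}\rceil$.

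For networks, replace each conditional row $p$ by the distribution $\tilde p(a)\propto\lfloor sm\,p(a)\rfloor+1$. Then $p\le(1+1/m)\tilde p$. The rounded network $h$ therefore satisfies $P\le e\,h$, and so $\mathrm{KL}(P\|h)\le1$. There are at most $(m+1)^{cm}$ graphs. Each has at most $ms^c$ rows, with at most $(sm+1)^s$ roundings per row. Apply Corollary 4.2 with $\kappa=1$ and $D=O(m\ln m)$. ∎

**Remark 6.2.** The inequality $P\le e\,h$ survives marginalization. The second upper bound therefore also covers networks in which a fixed set of variables is hidden, such as hidden Markov models.

## 7 Conclusion

A model with $D$ bits of parameters supports many adaptive queries from about $D^{1/3}$ samples, and this exponent is optimal. The saving comes from a density estimate that serves only to reduce the initial gap of a private learner.

Three questions remain. First, our bounds differ by powers of $\ln(1/\alpha)$, and outside the range $n_{\rm na}\le D\le k^{1/8}$ by up to a factor $\ln k$. Second, Corollary 5.3 describes the hardest model of each size. A characterization for each individual model is open. Third, our mechanism manipulates distributions on the whole domain and is not computationally efficient.

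## References

- A. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 1987.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- M. Bun, T. Steinke, J. Ullman. Make up your mind: The price of online queries in differential privacy. *SODA*, 2017.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015a.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015b.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
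- S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
- V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. *COLT*, 2017.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- J. S. Huh. Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732, 2026.
- T. Liu, G. Vietri, T. Steinke, J. Ullman, Z. S. Wu. Leveraging public data for practical private query release. *ICML*, 2021.
- A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. *ICML*, 2024.
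- X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. *STOC*, 2025.
- Y. Nesterov. How to make the gradients small. *Optima* 88, 2012.
- K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. The limits of post-selection generalization. *NeurIPS*, 2018.
- L. Orseau, T. Lattimore, S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.
- O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

# Appendix

## A More on Related Work

**Knowledge of the Population.** Elder (2016) weakens the analyst by giving it the same prior as the mechanism. Our analyst may know $P$ exactly. Huh (2026) studies efficient mechanisms under a density assumption on the population.

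**Warm Starts and Holdouts.** The closest algorithms are the reusable holdout of Dwork et al. (2015b) and the method of Liu et al. (2021). The first checks training-set estimates with the sparse vector technique. The second initializes private multiplicative weights from public data. The $D/n$ bound for averaged Bayesian predictions goes back to Barron (1987); see also Yang and Barron (1999).

**Generalization.** Lemma 2.4 uses the monitor argument of Bassily et al. (2016). Multiplicative versions appear in Feldman and Steinke (2017). The reweighting in Step 2 follows the idea of the dense model theorem (Reingold et al., 2008). Nissim et al. (2018) and Lyu and Talwar (2025) prove stronger lower bounds for mechanisms that must also be accurate on their sample. Ours has no such requirement.

**Lower Bounds.** Encrypted interactive fingerprinting is due to Hardt and Ullman (2014) and Steinke and Ullman (2015). Bun, Ullman and Vadhan (2014) composed fingerprinting with reconstruction, and Lyu and Talwar (2025) obtained such composed bounds for adaptive data analysis. Proposition 5.2 follows these ideas. It keeps the support size proportional to the sample lower bound, which is what makes the bound tight in $D$.

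## B Proofs of the Privacy Tools

**Proof of Lemma 2.3.** Put $\varepsilon'=\varepsilon/(4\sqrt{T\ln(1/\delta)})$. Compare $|f|+\mathrm{Lap}(4/(b\varepsilon'))$ with the noisy threshold $3\tau/2+\mathrm{Lap}(2/(b\varepsilon'))$. If it is smaller, pass. Otherwise, release $a=f+\mathrm{Lap}(1/(b\varepsilon'))$ and redraw the threshold.

Each run of comparisons is $\varepsilon'$-DP (Dwork and Roth, 2014, Theorem 3.23), and so is each release. By advanced composition (ibid., Theorem 3.20), these at most $2T$ steps are together $(\varepsilon'',\delta)$-DP, where

$$\varepsilon''=\sqrt{4T\ln(1/\delta)}\,\varepsilon'+2T\varepsilon'(e^{\varepsilon'}-1)\le\varepsilon.$$

At most $3K$ noise variables are used. Each exceeds $\tau/4$ in absolute value with probability at most $e^{-\tau b\varepsilon'/16}\le\zeta/(3K)$. If none does, a pass has $|f|\le2\tau$, and a release has $|f|\ge\tau$ and $|a-f|\le\tau/4$. ∎

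**Proof of Lemma 2.4.** Run the algorithm on $M=\lceil1/\zeta\rceil$ independent samples $S^1,\dots,S^M$. Each function $f$ from run $j$ gives two candidates:

- one of type $+$, with score $e^{-2\varepsilon}S^j(f)-P(f)$;
- one of type $-$, with score $e^{-2\varepsilon}P(f)-S^j(f)$.

Add a null candidate with score $0$. Select a candidate with probability proportional to $\exp(\varepsilon b\cdot\text{score}/4)$. Given the lists, this selection is $\varepsilon/2$-DP. The whole procedure is therefore $(2\varepsilon,\delta)$-DP in the $Mb$ points.

Let $F_j^\pm$ be the selected function if it comes from run $j$ with type $\pm$, and zero otherwise. Replacing one point of $S^j$ by a fresh copy makes the output independent of that point. Applying DP and averaging over the points of $S^j$ gives

$$\mathbb E\,S^j(F_j^+)\le e^{2\varepsilon}\,\mathbb E\,P(F_j^+)+\delta,\qquad\mathbb E\,P(F_j^-)\le e^{2\varepsilon}\,\mathbb E\,S^j(F_j^-)+\delta.$$

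So the expected selected score is at most $2M\delta$.

Under weights proportional to $e^{\theta\cdot\text{score}}$ on $N$ candidates, the mean score is at least the maximum minus $(\ln N)/\theta$. Hence

$$\mathbb E[\text{maximum score}]\le2M\delta+\frac{4\ln(2MK+1)}{\varepsilon b}=:\frac{\gamma_0}2.$$

Suppose a single run had a score above $\gamma_0$ with probability more than $\zeta$. Then the maximum, which is nonnegative, would exceed $\gamma_0$ with probability at least $1-1/e>1/2$. This contradicts the last display.

So with probability at least $1-\zeta$, all scores of a run are at most $\gamma_0$. Multiply by $e^{2\varepsilon}\le2$, and use $M\le2/\zeta$. ∎

## C Proof of Proposition 3.1

**Block sizes.** Set

$$\zeta=\frac\beta{2L+2},\qquad\delta=\frac{\zeta\tau}{1152},\qquad K=k+\lceil\tau^{-2}\rceil,\qquad\Lambda=\sqrt{\ln(1/\delta)}\,\ln(5K/\zeta).$$

The blocks $S_1,\dots,S_L$ have size $b=\lceil1500\Lambda/\tau^2\rceil$. The block $S_0$ has size $\max\{b,\lceil1280\Lambda\sqrt{T_0}/\tau_0\rceil\}$. Since $\Lambda=\widetilde O(\ln k)$, the total is as claimed.

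We have $\sum_{\ell\ge1}r_\ell\le1/2$, so every function $g$ and $(1+w_\ell)g$ in the algorithm takes values in $[0,e^{1/2}/2]\subset[0,1]$. The statistics therefore have sensitivity $1/b$ at levels $\ell\ge1$, and $1/|S_0|$ at level $0$.

For $\ell\ge1$ we have $r_\ell\ge\alpha/4\ge\tau$, so $T_\ell\le500\varepsilon_\ell^2/\tau^2$. Such a level receives at most $k+T_\ell\le K$ statistics, and level $0$ receives at most $k$. The size condition of Lemma 2.3 thus holds at every level.

**Witnesses.** Suppose level $\ell$ returns $T=T_\ell$ numbers. At the $s$-th of these, let $\sigma_s$ be the sign of the reply. Let $g^s$, $w^s$ and $q^s$ be the values of $g$, $w_\ell$ and $q$ when that statistic was submitted. Define

$$u_\ell=\frac1T\sum_s\sigma_sg^s\quad(\ell\ge1),\qquad u_0=\frac1T\sum_s\sigma_s\big(g^s-q^s(g^s)\big).$$

If level $\ell$ returns fewer numbers, put $u_\ell=0$. Form a list containing

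- the $k$ queries;
- the functions $(u_\ell)_+$ and $(u_\ell)_-$ for $1\le\ell\le L$;
- the function $v:=(u_0-\tau_0/2)_+$.

The list has at most $K$ members, all with values in $[0,1]$. It is determined by the queries and the replies of the $\mathsf{Sparse}$ copies.

**The good event.** Fix every block except $S_j$. Only $\mathsf{Sparse}_j$ and, if $j<L$, $\mathsf{Sparse}_{j+1}$ read $S_j$. Change one point of $S_j$ first in the input of one copy, and then in the input of the other. At each step, the rest of the system acts as an analyst for the copy being changed. The list is therefore $(\varepsilon_j+\varepsilon_{j+1},\delta+e^{\varepsilon_j}\delta)$-DP in $S_j$, and hence $(3\varepsilon_j/2,3\delta)$-DP.

Apply Lemma 2.4. Since $\varepsilon_j\ge\alpha/40\ge0.4\tau$, its additive error is at most

$$\frac{48\delta}{\zeta}+\frac{16\ln(5K/\zeta)}{\varepsilon_jb}\le\gamma:=\frac\tau{12}.$$

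By a union bound, with probability at least $1-\beta$ every copy of $\mathsf{Sparse}$ is accurate as in Lemma 2.3, and

$$S_j(f)\le e^{2\varepsilon_j}P(f)+\gamma,\qquad P(f)\le e^{2\varepsilon_j}S_j(f)+\gamma\tag{2}$$

for every $j$ and every listed $f$. The rest of the proof takes place on this event.

**Answers are accurate.** Consider a query $\phi$ that receives a numerical answer. Let $g_L=\phi/2$, and let $g_{\ell-1}$ be the value of $g$ after level $\ell$ passes. Then

$$|S_\ell(g_\ell)-S_{\ell-1}(g_{\ell-1})|\le2\tau\qquad(1\le\ell\le L).$$

Half the answer is within $2\tau_0$ of $S_0(g_0)$. So the answer is within $2(2L\tau+2\tau_0)=\alpha/2$ of $S_L(\phi)$. Since $\varepsilon_L\le\alpha/20$, (2) gives

$$|S_L(\phi)-P(\phi)|\le e^{\alpha/10}-1+\gamma\le\alpha/2.$$

This proves part 1.

**No level $\ell\ge1$ reaches its cap.** Suppose level $\ell$ does. Write $T=T_\ell$, $r=r_\ell$, $u=u_\ell$ and $\eta=r/\sqrt T$. Fix $x$, and put $y_s=\sigma_sg^s(x)$ and $w^*=r\operatorname{sgn}u(x)$. Clipping does not increase the distance to $w^*$, so

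$$(w^{s+1}(x)-w^*)^2\le(w^s(x)-w^*)^2+2\eta y_s(w^s(x)-w^*)+\eta^2.$$

Here $w^{T+1}$ is the result of one more update. Summing over $s$ and using $w^1=0$ gives

$$\frac1T\sum_sy_sw^s(x)\ge r|u(x)|-\frac r{\sqrt T}\ge r|u(x)|-\frac\tau2.$$

Each returned number guarantees $\sigma_s\big[S_\ell(g^s)-S_{\ell-1}((1+w^s)g^s)\big]\ge\tau$. Average these inequalities and substitute the last display:

$$\frac\tau2\le\big[S_\ell(u_+)-(1+r)S_{\ell-1}(u_+)\big]+\big[(1-r)S_{\ell-1}(u_-)-S_\ell(u_-)\big].\tag{3}$$

Now use (2) for both blocks. We have $e^{2\varepsilon_\ell+2\varepsilon_{\ell-1}}=e^{6\varepsilon_\ell}\le1+r$, and $e^{2\varepsilon_j}\le1.2$ for every $j$. Hence, for $f\in\{u_+,u_-\}$,

$$S_\ell(f)\le(1+r)S_{\ell-1}(f)+2.2\gamma,\qquad S_{\ell-1}(f)\le(1+r)S_\ell(f)+2.2\gamma.$$

Since $(1-r)(1+r)\le1$, each bracket in (3) is at most $2.2\gamma$. But $4.4\gamma<\tau/2$, a contradiction.

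**Level $0$ does not reach its cap when the gap is at most $\psi$.** Suppose it does. This level receives at most $k$ statistics, so $T:=T_0\le k$. By the definition of $T_0$, this forces $T\ge4\psi/\tau_0^2$.

Let $\eta=4\tau_0$, and let $q=q^1$ be the starting distribution. By Hoeffding's lemma, the normalizer of the $s$-th update satisfies

$$q^s\big(e^{\eta\sigma_sg^s}\big)\le\exp\big(\eta\sigma_sq^s(g^s)+\eta^2/8\big).$$

The product of these normalizers is $q(\exp(\eta\sum_s\sigma_sg^s))$. Therefore $q(e^{\eta Tu_0})\le e^{T\eta^2/8}=e^{\eta T\tau_0/2}$. It follows that

$$q(e^{\eta Tv})\le1+q\big(e^{\eta T(u_0-\tau_0/2)}\big)\le2.\tag{4}$$

The returned numbers guarantee $S_0(u_0)\ge\tau_0$, so $S_0(v)\ge\tau_0/2$. By (2),

$$P(v)\ge e^{-0.1}\Big(\frac{\tau_0}2-\frac{\tau_0}{12}\Big)\ge\frac{3\tau_0}8.$$

A constant privacy parameter suffices here because $v$ is nonnegative, so a multiplicative error costs only a constant factor.

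Let $p_0$ be admissible in Definition 2.2 with $\nu=\alpha/128=\tau_0/8$. Then $\sum_xp_0(x)v(x)\ge\tau_0/4$. Apply the inequality $zy\le z\ln_+z+e^y$ with $z=p_0(x)/q(x)$ and $y=\eta Tv(x)$. Multiply by $q(x)$, sum over $x$, and use (4):

$$T\tau_0^2\le\eta T\sum_xp_0(x)v(x)\le\sum_xp_0(x)\ln_+\frac{p_0(x)}{q(x)}+2.$$

If $q$ vanishes somewhere on the support of $p_0$, the right side is infinite and the bound is trivial. Taking the infimum over $p_0$ gives $4\psi\le\psi+2$, which is false for $\psi\ge1$. This proves part 2. ∎

## D Proof of Proposition 5.2

We use the fingerprinting lemma of Bun, Steinke and Ullman (2017), and include its short proof.

**Lemma D.1.** Let $p$ be uniform on $[-1,1]$. Given $p$, let $c_1,\dots,c_j\in\{\pm1\}$ be independent with mean $p$, where $j\ge0$. For every real function $f$,

$$\mathbb E\Big[(f(c)-p)\sum_i(c_i-p)+(f(c)-p)^2\Big]\ge\frac13.$$

*Proof.* Let $F(p)=\mathbb E[f(c)\mid p]$. Differentiating the product density shows that the first term has conditional mean $(1-p^2)F'(p)$. By integration by parts, its mean is $\mathbb E[2pF(p)]$. The second term has mean at least $\mathbb E[p^2-2pF(p)]$. The sum is at least $\mathbb E\,p^2=1/3$. ∎

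**The model.** Take $G$ groups of $N=10^4\lceil\sqrt d\rceil$ users each. User $i$ has a key $z_i\in\mathbb Z_4^d$, written as $2d$ bits. Give each user a separate block of $2d$ consecutive positions in $\{1,\dots,m\}$. This is possible because $2dGN\le m$.

Let $x(i,z_i)\in\{\triangleleft,0,1,\triangleright\}^m$ be the string with the key in block $i$, the symbol $\triangleleft$ everywhere before it, and $\triangleright$ everywhere after it. Let $P_z$ be uniform on these $GN$ strings. There are $2^{2dGN}\le2^m$ such distributions.

Each $P_z$ is a Markov chain. At any position, the symbol $\triangleleft$ determines the past, the symbol $\triangleright$ determines the future, and a bit determines the whole string.

Suppose a mechanism is $(\alpha,1/20)$-accurate for every $P_z$ with $n\le G\sqrt d/1000$ samples. Draw $z$ uniformly and give it to the analyst. Let $I$ be the set of sampled users. We use queries with values in $[-1,1]$, for which the error allowed after rescaling is $2\alpha$.

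**The analyst.** Every user starts *active*, with score $Z_i=0$. In each round $t=1,\dots,d$, the analyst does the following.

1. For each group $g$, draw $p_g$ uniformly from $[-1,1]$. For each user $i$ in that group, draw an independent $c_i\in\{\pm1\}$ with mean $p_g$.
2. Set $y_i=c_i$ for active users and $y_i=0$ for the others. Form the ciphertexts $e_i=y_i+z_{i,t}\bmod4$.
3. For each $s\in\Sigma$, ask a query $\phi_s$. For user $i$ in group $g$ and any key $z'$, its value at $x(i,z')$ is $s_g\operatorname{dec}(e_i-z'_t)$. Here $\operatorname{dec}$ maps the residues $0,1,2,3$ to $0,1,0,-1$. The query is zero on all other strings.
4. Using a fixed tie-breaking rule, choose $a\in[-1,1]^G$ to minimize $\max_s|\text{answer}_s-\langle s,a\rangle/G|$. Take $a=0$ if any answer is $\bot$.
5. Add $(a_g-p_g)(c_i-p_g)$ to the score of each active user $i$ in group $g$. Permanently deactivate every user whose score is at least $20\sqrt d$.

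Increments are at most $4$ in absolute value, so no score exceeds $24\sqrt d$.

**What the mechanism sees.** Condition on the sample and on everything generated before round $t$. For $i\notin I$, the key symbol $z_{i,t}$ is uniform and has not yet been used. The ciphertexts of these users are therefore uniform and independent of $(p,c)$. The queries are determined by the ciphertexts. Consequently:

$(\ast)$ Given the past, $a$ is a function of the bits $c_i$ of the active users in $I$, and of randomness independent of $(p,c)$.

**Few users are deactivated.** By $(\ast)$, the score of a user $i\notin I$ is a martingale whose increments have second moment at most $4$. By Kolmogorov's maximal inequality, this user is ever deactivated with probability at most $4d/(400d)=0.01$. In every round, the expected fraction of inactive users is therefore at most

$$0.01+\frac n{GN}\le0.011.$$

**The vector $a$ is close to $p$.** Let $\mu_g$ be the average of $y_i$ over group $g$. Then $P_z(\phi_s)=\langle s,\mu\rangle/G$. If all answers are accurate, then $|\langle s,a-\mu\rangle|\le4\alpha G$ for every $s\in\Sigma$. Since $\Sigma$ is $R$-norming, this gives $\|a-\mu\|_1\le4\alpha RG\le0.01G$. Allowing for failure,

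$$\mathbb E\|a-\mu\|_1\le\Big(0.01+\frac2{20}\Big)G=0.11G.$$

The average of $c_i$ over group $g$ differs from $p_g$ by at most $N^{-1/2}\le0.01$ in expectation. Adding the effect of inactive users gives $\mathbb E\|\mu-p\|_1\le0.021G$. Every coordinate of $a-p$ is at most $2$ in absolute value, so in every round

$$\mathbb E\|a-p\|_2^2\le2\,\mathbb E\|a-p\|_1\le0.262G.$$

**The contradiction.** Fix a round and a group. Condition on the past, on the independent randomness in $(\ast)$, and on the bits of the other groups. Lemma D.1 then applies to $a_g$, as a function of the bits of the active sampled users in this group. Summing over all $Gd$ pairs of a group and a round gives

$$\frac{Gd}3\le\mathbb E\sum_{i\in I}Z_i+0.262\,Gd\le24\sqrt d\,n+0.262\,Gd\le0.286\,Gd.$$

This is false. Hence $n>G\sqrt d/1000$. ∎
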